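# Lifted Variational Error Bounds by Elementary Arguments

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational models over discrete and continuous variables can be simplified by replacing each parfactor with a mixture of iid random variables. The main theorem of Choi and Amir bounds the resulting total variation error by $\frac1z\sum_g\epsilon_g$, where $\epsilon_g$ is the error of parfactor $g$ and $z$ is the normalizing constant. We prove this bound from one pointwise inequality and one pass of variable elimination. The proof gives the bound exactly as stated when the variables shared between parfactors are discrete, or more generally have marginal densities at most one. For other shared continuous variables the stated bound can be false. We give a counterexample, and the same proof supplies the missing factor. We also prove the finite de Finetti bounds that control $\epsilon_g$, with smaller constants, by sorting a list of fractions.

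## 1 Introduction

Models of sensor networks, populations and markets contain large groups of interchangeable variables. Lifted inference treats each group as a unit. The variational method of Choi and Amir [1] does so by making the members of a group independent given a latent variable. This changes the model, so one needs a bound on the change.

The analysis in [1] has three stages. For one group, it quotes the finite de Finetti theorem of Diaconis and Freedman [3]. For two groups, it decomposes the distribution into extreme points and applies the triangle inequality (Lemma 3 of [1]). For a whole model, it states the main result (Theorem 4 of [1]) with a two-sentence sketch. The sketch does not treat normalization or the overlap between parfactors.

Here all three stages receive short, complete proofs. Apart from counting and Tonelli's theorem, they use only the union bound in the form

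$$\prod_i(1-a_i)\ \ge\ 1-\sum_i a_i\qquad(0\le a_i\le1).\tag{1}$$

We first fix notation for **relational hybrid models** (Section 2) and their variational forms (Section 3). We then bound the error for one atom, several atoms and a whole model (Section 4). The last bound, **Theorem 3**, is the main theorem, and its proof does not depend on the other two. We compare with earlier proofs (Section 5). Finally, we show that the bound is sharp and that the statement in [1] needs a correction for shared continuous variables (Section 6).

## 2 Relational Hybrid Models (RHMs)

An **atom** is a finite list of ground random variables (**rvs**) with a common range. A **parfactor** $g$ applies a nonnegative potential to tuples of rvs from some atoms. Let $\mathbf X_g$ be the set of rvs in these atoms. Multiplying the ground factors of $g$ and normalizing gives a probability density $p_g$ on $\mathbf X_g$.

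Densities and integrals refer to counting measure for discrete rvs and to Lebesgue measure for continuous rvs. The proof of Theorem 3 works equally for any $\sigma$-finite reference measures.

An **RHM** is a finite set $G$ of parfactors. Its joint density on $\mathbf X_G=\bigcup_g\mathbf X_g$ is

$$P=\frac1z\prod_{g\in G}p_g,\qquad z=\int\prod_{g\in G}p_g\in(0,\infty).$$

An rv is **shared** if it belongs to $\mathbf X_g$ for at least two parfactors $g$.

**Definition** (Exchangeable Atoms). A distribution on several atoms is **exchangeable** if permuting the rvs within any one atom leaves it unchanged.

## 3 Background: Variational Forms

A **variational form** is a distribution under which, given some latent variables, all rvs are independent and the rvs of each atom are identically distributed.

Replace each $p_g$ by a variational density $q_g$ on $\mathbf X_g$. The **variational RHM**, written $P_{Miid}(\mathbf X_G)$ in [1], is

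$$Q=\frac1{z'}\prod_{g\in G}q_g,\qquad z'=\int\prod_{g\in G}q_g,$$

where $0<z'<\infty$ is assumed so that $Q$ is defined. It is again a variational form: when the mixtures are multiplied out, each term gives the same one-variable factor to all rvs of an atom.

Error is measured in **total variation**:

$$d_{TV}(P,Q)=\sup_A\big(P(A)-Q(A)\big)=\int(P-Q)_+,\qquad \epsilon_g=d_{TV}(p_g,q_g).$$

In this notation, Theorem 4 of [1] asserts

$$d_{TV}(P,Q)\le\frac1z\sum_{g\in G}\epsilon_g.\tag{2}$$

## 4 Relational-Variational Error Bounds

The error for one atom is governed by the difference between sampling with and without replacement. The following lemma treats finite and infinite ranges together.

**Lemma 1** (*Error of One Urn*). *An urn holds $N$ balls in at most $d$ colors, where $d=\infty$ is allowed. Let $H$ and $W$ be the laws of the color sequence in $n\le N$ draws without and with replacement, respectively. Put $k=\min(d,n)$. Then*

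$$W\ge cH,\qquad c=\prod_{s=n-k+1}^{n-1}\Big(1-\frac sN\Big).$$

*Proof.* Fix a sequence $x$ with $H(x)>0$, and let $N_j$ be the number of balls of color $j$. Multiplying the probabilities of the successive draws gives

$$\frac{H(x)}{W(x)}=\frac{\prod_{t=1}^n(1-r_t)}{\prod_{s=1}^{n-1}(1-s/N)},\tag{3}$$

where a color $j$ that occurs $h\geq1$ times in $x$ contributes the fractions $0,\frac1{N_j},\dots,\frac{h-1}{N_j}$ to the list $r_1,\dots,r_n$.

Sort this list in increasing order. At most $k$ colors occur in $x$, and color $j$ contributes at most $r_tN_j+1$ fractions that are $\le r_t$. Hence $t\le r_tN+k$. Thus $r_{k+s}\ge s/N$ for $1\le s\le n-k$, and the numerator of (3) is at most $\prod_{s=1}^{n-k}(1-s/N)$. Cancelling leaves $H(x)/W(x)\le1/c$. □

By (1), the loss $1-c$ is at most

$$\delta(n,N,d):=\sum_{s=n-k+1}^{n-1}\frac sN\ \le\ \min\Big\{\frac{(d-1)n}{N},\ \frac{n(n-1)}{2N}\Big\}.\tag{4}$$

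### 4.1 Main Results: Parfactors and RHMs

**Parfactors with Several Atoms:** Consider a distribution on finitely many atoms, where atom $i$ has $n_i$ rvs and a range of size $d_i\le\infty$.

**Definition** (Extendible). The distribution is **$(N_i)$-extendible** if it is a marginal of an exchangeable distribution in which atom $i$ has $N_i\ge n_i$ rvs.

**Lemma 2** (*Error of One Parfactor*). *For every $(N_i)$-extendible distribution $R$ there is a variational form $S$ with*

$$d_{TV}(R,S)\le\sum_i\delta(n_i,N_i,d_i).$$

*Proof.* Sample the extension, and put the $N_i$ values of atom $i$ into urn $i$. Let $H_i,W_i,c_i$ be as in Lemma 1 for $n_i$ draws from this random urn.

By exchangeability, every choice of $n_i$ distinct positions from each atom has law $R$. So $R=\mathbb E\bigotimes_iH_i$. Set $S=\mathbb E\bigotimes_iW_i$, a variational form whose latent variables are the urns. The constants $c_i$ are not random, so Lemma 1 gives $S\ge(\prod_ic_i)R$. For every event $A$, (1) now yields

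$$R(A)-S(A)\le1-\prod_ic_i\le\sum_i\delta(n_i,N_i,d_i).\qquad\square$$

Lemmas 1 and 3 of [1] charge $2dn/N$ for a discrete atom and $n(n-1)/N$ for a continuous one. By (4), Lemma 2 implies every case of both.

**Products of Parfactors:** Let $M_g$ be the least common essential upper bound of the marginal densities of $p_g$ and $q_g$ on all sets of shared rvs in $\mathbf X_g$. The marginal on the empty set is $1$, so $M_g\ge1$. If the shared rvs are discrete, these marginals are probabilities, and so $M_g=1$.

**Theorem 3** (*Error of the Whole Model*). *Let $p_g$ and $q_g$ be any probability densities for which every $M_g$ is finite. Then*

$$d_{TV}(P,Q)\ \le\ \frac1{\max(z,z')}\sum_{g\in G}\epsilon_g\prod_{h\ne g}M_h.\tag{5}$$

*In particular, (2) holds for every discrete RHM, for every hybrid RHM whose shared rvs are discrete, and whenever all $M_g=1$.*

*Proof.* Inequality (5) is symmetric in the two models, so assume $z\ge z'$. At every point,

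$$z\,(P-Q)\ \le\ \prod_gp_g-\prod_gq_g\ \le\ \sum_g(p_g-q_g)_+\prod_{h\ne g}p_h.\tag{6}$$

The first inequality uses $z\ge z'$. The second is immediate if some $p_g$ vanishes. Otherwise it follows from (1) with $a_g=(p_g-q_g)_+/p_g$, because $q_g\ge(1-a_g)p_g$.

To integrate the $g$-th term of (6), remove its factors $p_h$ one at a time. To remove $p_h$, integrate over those of its rvs that occur in no other remaining factor. This turns $p_h$ into its marginal on a set of shared rvs, which we bound by the constant $M_h$. In the end only $(p_g-q_g)_+$ remains, and its integral is $\epsilon_g$.

The right side of (6) is nonnegative, so it also bounds $z(P-Q)_+$. Hence $z\int(P-Q)_+\le\sum_g\epsilon_g\prod_{h\ne g}M_h$. □

**Units:** Multiplying every continuous rv by $\lambda\ge\max_gM_g$ divides each marginal density with a continuous coordinate by at least $\lambda$. Afterwards every $M_g$ equals one. So (2) holds for every hybrid model with bounded marginals, provided $z$ is computed in small enough units. Section 6 shows that it does not hold in arbitrary units.

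The local and global bounds combine as follows.

**Corollary 4** (*Explicit Error*). *Suppose the shared rvs are discrete and each $p_g$ is $(N_{g,i})$-extendible. The variational forms of Lemma 2 give*

$$d_{TV}(P,Q)\le\frac1z\sum_{g\in G}\ \sum_{\text{atoms }i\text{ of }g}\delta(n_i,N_{g,i},d_i).$$

*Proof.* These forms need not have Lebesgue densities. So treat the unshared rvs of $g$ as a single variable, whose reference measure is the sum of its laws under the parfactor and under the variational form. Both distributions then have densities. This changes neither $z$ nor $P$, which depend only on each parfactor's shared marginal and its conditional law given the shared rvs.

The proof of Lemma 2 shows that $q_g$ dominates a positive multiple of $p_g$, so $z'>0$. Also $z'\le1$, since it is the probability that independent samples from the $q_g$ agree on all shared rvs. Apply Theorem 3 with $M_g=1$, and then Lemma 2. □

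## 5 Related Work

Inequality (2) and the division into three stages are due to Choi and Amir [1]. We know of no earlier complete proof of (2). Their sketch appeals to the two-atom de Finetti bound, whereas Theorem 3 needs neither exchangeability nor the mixture structure. The two steps in (6) are standard devices. Closely related stability bounds for Bayesian posteriors, also with an inverse normalizing constant, appear in Sprungk [7].

The reduction to urns in Lemma 2, and the plan of comparing the two sampling laws, come from Diaconis and Freedman [3]. The case $k=n$ of Lemma 1 is Freedman's [5]. Volfovsky and Airoldi [9] extend that case to several urns.

The harder case is the bound of order $dn/N$ for a finite range, which [1] quotes without proof. Diaconis and Freedman obtain it by a separate estimate of hypergeometric against multinomial probabilities. Another route combines Stam's relative entropy bound [8] with Pinsker's inequality, and has a better dependence on $d$; see Johnson, Gavalakis and Kontoyiannis [6].

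Pointwise comparisons are also known. For two colors and $n\le N/2+1$, Dümbgen, Samworth and Wellner [4] find the exact maximum of (3), using a case analysis. Ye, Bergh and Datta [10] show that some mixture of iid laws dominates $(1-dn/N)R$. They obtain this as the classical case of a quantum operator inequality, which they trace to Christandl, König, Mitchison and Renner [2].

We therefore claim no novelty for the rate in Lemma 1 or for its pointwise form. The contribution is the proof. The count $t\le r_tN+k$ replaces the analytic, entropic or operator estimates, and it covers discrete and continuous atoms at once.

## 6 Examples

First, (2) can be an equality for any $z\in(0,1]$. Let $X$ and $Y$ be binary atoms with one rv each, so that every distribution is a variational form. Let $p_1$ give mass $a$ to $(X,Y)=(0,0)$ and mass $1-a$ to $(1,0)$. Obtain $q_1$ by moving mass $\epsilon\le a$ from $(0,0)$ to $(0,1)$. Let $p_2=q_2$ be the distribution on $X$ alone that is concentrated at $0$. Then $z=z'=a$ and $d_{TV}(P,Q)=\epsilon/a$.

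Second, (2) can fail when continuous rvs are shared. A change of units then alters $z$ but leaves every total variation distance fixed.

For a concrete case, take one real-valued atom $X$ on a two-element domain, with values $x_1,x_2$. Let $\phi(u,v)$ vanish outside $[-s,s]^2$. Inside this square, let it equal $\sqrt2$ if $uv<0$ and $1$ otherwise. Take two parfactors on $(X(\mathbf a),X(\mathbf b))$, with potentials $\phi$ and $2\phi$.

Let $A$ be the part of the square where $x_1x_2<0$. Multiplying the four ground factors of either parfactor and normalizing gives

$$p_1=p_2=\frac1{3s^2}\ \text{ on }A,\qquad p_1=p_2=\frac1{6s^2}\ \text{ on the rest of the square}.$$

Each region has area $2s^2$. Hence $z=5/(18s^2)$ and $P(A)=4/5$.

Two iid rvs have opposite signs with probability at most $1/2$. So every variational form $Q$ satisfies $d_{TV}(P,Q)\ge3/10$. But for $s=1/10$,

$$\frac{\epsilon_1+\epsilon_2}{z}\le\frac2z=0.072.$$

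Thus (2) fails in this model for every choice of variational approximation.

The corrected bound is nearly tight here. Take $q_1=q_2$ uniform on the square. Then $\epsilon_1=\epsilon_2=1/6$, $M_1=M_2=1/(3s^2)$ and $z'<z$. Inequality (5) gives $2/5$, and the true distance is $3/10$.

## 7 Conclusions

The error analysis of lifted variational inference reduces to two short arguments. Sorting fractions bounds the error of each parfactor, and integrating inequality (6) adds these errors across the model. This proves the bound of Choi and Amir with its stated constant when the shared rvs are discrete or have marginal densities at most one. The unrestricted continuous statement is false. For bounded marginal densities, (5) replaces it; we make no claim for unbounded ones.
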